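# Learning Demands in Fair Division: Optimal Trade-offs between Efficiency, Fairness and Strategy-proofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated division of a resource among agents whose demands must be learned from noisy, self-reported feedback. For nonparametric payoffs, Kandasamy, Sela, Gonzalez, Jordan and Stoica gave a mechanism whose efficiency loss, fairness violation and gain from misreporting are each $\tilde O(T^{2/3})$ after $T$ rounds. They asked how fairness and strategy-proofness constrain the loss. We improve their rates and determine the optimal ones. A loss of $\tilde O(\sqrt T)$ is compatible with exact fairness and a gain of $\tilde O(\sqrt T)$. It is also compatible with exact strategy-proofness and a fairness violation of $\tilde O(\sqrt T)$. With loss $\tilde O(T^{2/3})$, both properties can be exact. In between, a loss of $T^r$ with $1/2\le r<2/3$ forces one of the other two quantities to be of order $T^{1-r}$, and the designer can choose which one. Our mechanisms pass unused entitlements around a ring, so that no agent can influence what she will be offered.

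**Keywords:** Fair division, Mechanism design without money, Strategy-proofness, Online learning, Lower bounds

## 1 Introduction

Suppose several teams share a compute cluster, and each is entitled to a fraction of it. A team knows the service level it wants, but not how many machines this takes. The scheduler must learn this from the team's performance reports. It should leave no machine idle while some team is short (*efficiency*). It should leave no team worse off than with its entitlement (*fairness*). It should also give no team a reason to lie (*strategy-proofness*).

Kandasamy et al. (2020) formalised this problem. Their most general stochastic model assumes that performance is a monotone Lipschitz function of the allocation, with a positive slope at the target. They gave two mechanisms for it. The first has $\tilde O(T^{2/3})$ rates for all three criteria. The second has $\tilde O(\sqrt T)$ rates for efficiency and fairness, but no incentive guarantee. They left lower bounds open, and asked in particular what fairness and strategy-proofness cost in efficiency.

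The difficulty is that one agent's reports change the allocations of the others. This changes what is learned about the others, and hence what is left for her later. The first mechanism above prevents this by learning only in dedicated exploration rounds, which is expensive.

In this work, we control the flow of information with a different allocation rule, which permits learning in every round. We obtain three mechanisms and a matching lower bound. Together they show that rates $T^r$, $T^f$ and $T^s$ for efficiency, fairness and strategy-proofness are simultaneously attainable, up to logarithmic factors, if and only if

$$
r\ge \tfrac23,\qquad\text{or}\qquad r\ge\tfrac12\ \text{ and }\ \max(f,s)\ge 1-r. \tag{1}
$$

Section 2 sets up the problem and describes the allocation rule. Section 3 presents the mechanisms, their guarantees and the lower bound. The proofs are in the Appendix.

### Related Work

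The closest work is Kandasamy et al. (2020), whose model and criteria we use. With known demands, strategy-proof division goes back to Sprumont (1991). Barberà et al. (1997) study sequential allotment rules that start from guaranteed shares, and our one-round rule is in that spirit. Freeman et al. (2018), Fikioris et al. (2021), Zahedi and Freeman (2026) and Salamat et al. (2026) study incentives in dynamic allocation when agents know their demands.

Guo et al. (2021), Procaccia et al. (2024) and Schiffer and Zhang (2025) learn fair allocations from bandit feedback, without strategic reports. In auctions, Devanur and Kakade (2009) and Babaioff et al. (2014) showed that truthfulness can raise regret from $\sqrt T$ to $T^{2/3}$. Our lower bound has a similar message, but it concerns mechanisms without money and arises from the conflict between truthfulness and fairness.

Our estimator uses known ideas. Confidence bounds on dyadic cells, analysed by counting cells at each scale, come from Lipschitz bandits (Bubeck et al., 2011) and were adapted to this problem by Kandasamy et al. (2020). Using a Lipschitz constant to enlarge a region known to be safe is the idea behind safe exploration (Sui et al., 2015).

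## 2 Problem Setup

### 2.1 Fair Division

A unit resource is shared by $n\ge2$ agents, whose indices are taken modulo $n$. Their entitlements $e_i>0$ sum to one, and $e_{\min}=\min_i e_i$. An allocation is a vector $a\ge0$ with $\sum_i a_i\le1$. Given demands $d$, its loss is

$$
\ell(d,a)=\min\Big(1,\sum_i d_i\Big)-\sum_i\min(a_i,d_i). \tag{2}
$$

This is the smaller of the unused resource and the unmet demand, as in Kandasamy et al. (2020).

### 2.2 The Ring Procedure

In Algorithm 1, each agent starts with a bundle of the resource. At each stage, what remains of every bundle moves one step around the ring. An agent keeps everything she is offered until the total reaches a closing level, and passes on all later offers.

> **Algorithm 1: Ring**
>
> **Input:** endowments $o_{i0}\ge0$ with $\sum_i o_{i0}\le1$; loads $v_i\in(0,1]$; numbers $0\le q_{is}\le\hat\eta_{is}\le1$ for $0\le s\le n-2$, with $\hat\eta_{is}$ non-increasing in $s$.
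>
> All agents start *open*, with $c_{i,-1}=0$. For $s=0,\dots,n-1$ and each agent $i$:
> 1. Set $c_{is}=c_{i,s-1}+o_{is}$.
> 2. If $i$ closed at an earlier stage, she passes $o_{is}$.
> 3. Otherwise, if $s\le n-2$ and $c_{is}\ge v_iq_{is}$, she *closes*. Set $s_i=s$ and $b_i=\min(c_{is},v_i\hat\eta_{is})$. She passes $\min(o_{is},c_{is}-b_i)$.
> 4. Otherwise, she passes nothing.
> 5. The amount passed is the offer $o_{i+1,s+1}$. If $s=n-1$, it is discarded.
>
> For each agent still open, set $s_i=n-1$ and $b_i=c_{i,n-1}$. **Return** $b$.

For example, take four agents with endowments $0.25$ and unit loads. Let $q_{is}=\hat\eta_{is}$ equal the demands $(0.15,0.3,0.2,0.6)$ at every stage. Agent 2 keeps half of agent 1's surplus. The other half reaches agent 4, as does agent 3's surplus. The result is $(0.15,0.3,0.2,0.35)$.

### 2.3 Online Estimation of Demands

We choose units of load so that the known upper bound on unit demands is $1$. Agent $i$ has an unknown unit demand $\eta_i\in[0,1]$ and an arbitrary fixed sequence of loads $v_{it}\in(0,1]$. Her demand in round $t$ is $d_{it}=v_{it}\eta_i$. An allocation $a_{it}$ gives her utility $u_i(a_{it}/v_{it})$. The unknown function $u_i$ is $L_i$-Lipschitz, strictly increasing on $[0,\eta_i]$, and constant afterwards.

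She also has an unknown non-decreasing payoff $f_i$ and a threshold $\alpha_i=f_i(\eta_i)$, which she declares at the start. In each round she declares her load, receives an allocation, and reports a noisy observation of $f_i(a_{it}/v_{it})$. She may lie about any of these quantities.

**Efficiency** is measured by $\mathcal L_T=\sum_{t\le T}\ell(d_t,a_t)$ when all agents are truthful.

**Fairness** is measured by $U^e_{iT}-U_{iT}$. Here $U_{iT}=\sum_{t\le T}u_i(a_{it}/v_{it})$ is the utility of agent $i$ when she is truthful, and $U^e_{iT}=\sum_{t\le T}u_i(e_i/v_{it})$.

**Strategy-proofness** is measured by $U^\pi_{iT}-U_{iT}$. Here $U^\pi_{iT}$ is her utility under an arbitrary adaptive policy $\pi$, with the mechanism's coins and the other agents' behaviour held fixed.

We call fairness or strategy-proofness *exact* when the corresponding difference is at most zero with the prescribed probability $1-\delta$.

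A *fixed behaviour* of agent $j$ consists of a declared threshold, a sequence of declared loads and, for each round, a map from her allocation in that round to her report. These are arbitrary and may be random. We require only that the behaviours of the agents other than $i$, the noise of agent $i$, and the mechanism's coins are mutually independent. Truthful reporting is a fixed behaviour.

This makes explicit a restriction used by Kandasamy et al. (2020, Appendix B.3), whose argument needs the other agents' inputs to be unchanged when $i$ deviates. Some such restriction is necessary. If opponents may choose their loads in response to past allocations, no mechanism has sublinear rates for all three criteria (Proposition 11).

### 2.4 Feedback Model

At unit allocation $x$ in round $t$, agent $i$ observes $X_{it}(x)$. The random functions $X_{it}(\cdot)$ are independent over $i$ and $t$, and

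$$\mathbb E\,e^{\nu(X_{it}(x)-f_i(x))}\le e^{\nu^2\sigma^2/2}\qquad\text{for all } x \text{ and all } \nu\in\mathbb R .$$

We take $\sigma$ to be known. If a fixed sequence of constants is instead revealed round by round, the largest one so far can be used in place of $\sigma$ in Section 3.1.

**Assumption 1.** Each $f_i$ is $L$-Lipschitz on $[0,1]$, with $L$ known. There is an unknown $G>0$ such that $|f_i(x)-\alpha_i|\ge G|x-\eta_i|$ for all $i$ and $x\in[0,1]$.

These are the payoffs of the nonparametric model of Kandasamy et al. (2020). Their near-threshold gradient condition asks for the second inequality, with a constant $G'$, only within some distance $\epsilon$ of $\eta_i$. By monotonicity, it then holds on $[0,1]$ with $G=G'\min(1,\epsilon)$.

## 3 Mechanisms & Theoretical Results

Table 1 compares our rates with the earlier ones.

| | Efficiency $\mathcal L_T$ | Fairness $U^e_{iT}-U_{iT}$ | Strategy-proofness $U^\pi_{iT}-U_{iT}$ |
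|---|---|---|---|
| Kandasamy et al., §3.3.1 | $n^{4/3}T^{2/3}$ | $n^{1/3}T^{2/3}$ | $n^{-2/3}T^{2/3}$ |
| Kandasamy et al., §3.3.2 | $n\sqrt T$ | $\sqrt T$ | no guarantee |
| Theorem 1 | $n^{3/2}\sqrt T$ | $\le0$ | $\sqrt{nT}$ |
| Theorem 2 | $n^{3/2}\sqrt{T/e_{\min}}$ | $n^{3/2}\sqrt{T/e_{\min}}$ | $\le0$ |
| Theorem 3 | $n^{4/3}T^{2/3}$ | $\le0$ | $\le0$ |

*Table 1: Rates for nonparametric payoffs, omitting logarithms and the constants $L,G,\sigma,L_i$.*

Each mechanism takes $\delta\in(0,1)$ and a non-increasing sequence $\varepsilon_t\in[0,1]$. None needs to know $T$. We write $C$ for universal constants, $\varepsilon_{1:T}=\sum_{t\le T}\varepsilon_t$, $\kappa=L/G\ge1$, and

$$\Lambda_T=\kappa^3\,(1+\sigma^2/L^2)\,\log^2(4nT/\delta).$$

The bounds in Theorems 1–3 hold with probability at least $1-\delta$, simultaneously for all $T$ and all policies $\pi$. The fairness and strategy-proofness bounds for agent $i$ hold against any fixed behaviour of the others. When everyone is truthful, a single event of this probability gives the bounds for all agents together with the bound on the loss.

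### 3.1 Estimating the Demands

We keep a separate dataset $\mathcal D_{is}$ for each agent $i$ and each stage $s\le n-2$. To *store* a round in $\mathcal D_{is}$ is to add the pair $(x,Y)$, where $x$ is her allocation divided by her declared load and $Y$ is her report minus her declared threshold.

In round $t$, a *cell* is a closed dyadic interval $I=[l,l+\lambda]\subseteq[0,1]$ of length $\lambda\ge1/t$. Let

$$\beta_t=\sigma\sqrt{2\log(16n^2t^4/\delta)}.$$

Suppose a dataset has $N\ge1$ points in $I$ at the start of the round, and their $Y$-values have mean $\bar Y$. We call $I$

- *high* if $\bar Y-\beta_t/\sqrt N\ge2L\lambda$;
- *low* if $\bar Y+\beta_t/\sqrt N+2L\lambda\le L\varepsilon_t$.

Suppressing the round index, define

$$
\begin{aligned}
\hat\eta_{is}&=\min\big(\{1\}\cup\{(l-\lambda)^+ : I\text{ is high in }\mathcal D_{ir}\text{ for some }r\le s\}\big),\\
\check\eta_{is}&=\max\big(\{0\}\cup\{l+2\lambda : I\text{ is low in }\mathcal D_{is}\}\big).
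\end{aligned}\tag{3}
$$

With high probability, $\hat\eta_{is}$ is an upper bound on $\eta_i$, and unit allocations below $\check\eta_{is}$ exceed $\eta_i$ by at most $\kappa\varepsilon_t$. It is essential that stage $s$ never uses data from later stages.

### 3.2 Learning with Exact Fairness

The first mechanism closes an agent as soon as her cumulative offer might be wasteful, and observes her payoff there.

> **Algorithm 2** (round $t$)
> 1. Run Ring with $o_{i0}=e_i$ and $q_{is}=\min(\hat\eta_{is},\check\eta_{is})$. Allocate $b$.
> 2. For each agent $i$ who closed, store the round in $\mathcal D_{is_i}$.

**Theorem 1.** *Under Assumption 1, Algorithm 2 satisfies*

$$\mathcal L_T\le n\kappa\,\varepsilon_{1:T}+Cn^{3/2}\sqrt{\Lambda_TT}.$$

*A truthful agent receives at least $\min(e_i,d_{it})$ in every round, so $U^e_{iT}-U_{iT}\le0$. Moreover, with the convention $1/0=\infty$,*

$$U^\pi_{iT}-U_{iT}\le CL_i\min\Big(\sqrt{n\Lambda_TT},\ \frac{n\Lambda_T}{\varepsilon_T}\Big).$$

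Taking $\varepsilon_t=0$ gives the row in Table 1. Each of the three earlier $T^{2/3}$ rates improves, and the fairness violation disappears. Taking $\varepsilon_t=t^{r-1}$ with $r\in[1/2,1]$ gives loss $\tilde O(T^r)$ and gain $\tilde O(T^{1-r})$.

### 3.3 Learning with Exact Strategy-proofness

Algorithm 2 sometimes closes an agent below her demand, which she could avoid by lying. The second mechanism never does this. It withholds a random reserve and uses it to raise one agent to her upper bound.

> **Algorithm 3** (round $t$)
> 1. Draw an agent $J$ and a number $\zeta\in(0,1)$ uniformly and independently. Set $\rho=\min(1,\varepsilon_t/\zeta)$.
> 2. Run Ring with $o_{i0}=(1-\rho)e_i$ and $q=\hat\eta$. Allocate $b_i$ to each $i\ne J$.
> 3. Let $s\le n-2$ be the first stage with $c_{Js}+\rho\ge v_J\hat\eta_{Js}$. Allocate $v_J\hat\eta_{Js}$ to $J$ and store the round in $\mathcal D_{Js}$.
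> 4. If there is no such stage, allocate $c_{J,n-1}+\rho$ to $J$ and store nothing.

**Theorem 2.** *Let $\varepsilon_t>0$ and $B_T=2\varepsilon_{1:T}(1+\log(1/\varepsilon_T))+\log(4n/\delta)$. Under Assumption 1, Algorithm 3 satisfies*

$$\mathcal L_T\le2B_T+\frac{Cn^3\Lambda_T}{e_{\min}\varepsilon_T},\qquad U^e_{iT}-U_{iT}\le L_iB_T,\qquad U^\pi_{iT}-U_{iT}\le0 .$$

*In fact, no policy gives agent $i$ more utility than truthful reporting in any single round.*

Taking $\varepsilon_t=\min(1,\sqrt{n^3/(e_{\min}t)})$ gives the row in Table 1; for $T<n^3/e_{\min}$, use $\mathcal L_T\le T$. The earlier exactly strategy-proof mechanism for noisy feedback needed parametric payoffs and had loss $\tilde O(T^{2/3})$, although it was also exactly fair. Taking $\varepsilon_t=t^{-r}$ with $r\in[1/2,1]$ gives loss $\tilde O(T^r)$ and fairness violation $\tilde O(T^{1-r})$.

### 3.4 Learning with Exact Fairness and Exact Strategy-proofness

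The third mechanism occasionally cuts the ring short at a random stage.

> **Algorithm 4** (round $t$)
> 1. With probability $\varepsilon_t$, draw $Z$ uniformly from $\{0,\dots,n-2\}$. Otherwise set $Z=n-1$.
> 2. Run Ring with $o_{i0}=e_i$ and $q=\hat\eta$.
> 3. If $Z=n-1$, allocate $b$ and store nothing.
> 4. Otherwise, allocate $\min(c_{iZ},v_i\hat\eta_{iZ})$ to each $i$ and store the round in $\mathcal D_{iZ}$.

**Theorem 3.** *Let $\varepsilon_t=\min(1,n^{4/3}t^{-1/3})$. Under Assumption 1, Algorithm 4 satisfies*

$$\mathcal L_T\le Cn^{4/3}T^{2/3}\sqrt{\Lambda_T},\qquad U^e_{iT}-U_{iT}\le0,\qquad U^\pi_{iT}-U_{iT}\le0 .$$

*The last two comparisons also hold round by round.*

The loss has the same powers of $n$ and $T$ as in Kandasamy et al. (2020, §3.3.1), while their other two $T^{2/3}$ terms are replaced by zero.

### 3.5 Lower Bounds

Let $\mathcal H$ be the class of instances with equal entitlements, arbitrary loads, 1-Lipschitz utilities as in Section 2.3, additive standard Gaussian noise, thresholds $1/2$, and payoffs of the form

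$$f^\eta(x)=\frac{x}{x+\eta},\qquad\eta\in[3/8,1].$$

These payoffs satisfy Assumption 1 with $L=3$ and $G=1/4$. For $R,F,S\ge0$, we say that a mechanism *achieves $(R,F,S)$ at horizon $T$* if the following hold on every instance in $\mathcal H$.

- **(a)** When all agents are truthful, with probability at least $0.9$ we have $\mathcal L_T\le R$ and $U^e_{iT}-U_{iT}\le F$ for all $i$.
- **(b)** For each agent $i$, policy $\pi$ and fixed behaviour of the others, with probability at least $0.9$ we have $U^\pi_{iT}-U_{iT}\le S$.

The mechanism may be randomised and may know $T$.

**Theorem 4.** *There is a universal $c>0$ such that any mechanism achieving $(R,F,S)$ at horizon $T$ has $R\ge\sqrt T/(4n)$, and also satisfies*

$$R\ge\frac{cT^{2/3}}{n}\qquad\text{or}\qquad R\,(F+S+1)\ge\frac{cT}{n^2}.$$

**Corollary 5.** *Fix $n\ge2$ and $r,f,s\in[0,1]$. Some mechanism achieves $(\tilde O(T^r),\tilde O(T^f),\tilde O(T^s))$ at all horizons if and only if (1) holds.*

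Necessity follows from Theorem 4. For sufficiency, use Theorem 3 if $r\ge2/3$. Otherwise, use Theorem 1 if $s\ge1-r$ and Theorem 2 if $f\ge1-r$.

The class $\mathcal H$ also lies in the parametric model of Kandasamy et al. (2020), with link function $z/(1+z)$ and parameter $1/\eta$. Hence the exponent $2/3$ of their exactly fair and strategy-proof parametric mechanism (§3.2.1) is optimal.

### 3.6 Proof Sketches & Discussion

The stage-$s$ data of agent $j$ depend only on agents $j-s,\dots,j$. A bundle reaching agent $i$ has travelled less than a full circle, so every decision taken on it used data that $i$ never affected. Thus $i$ faces a cap which she cannot change, and she can gain only in rounds where honesty leaves her below both her cap and her demand.

For efficiency, we show that the squared errors of the stored points have a polylogarithmic sum. We then charge waste to stored points.

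For the lower bound, suppose agent 2's demand is within $\Delta\asymp R/T$ of her entitlement. Deciding on which side it lies takes about $\Delta^{-2}$ observations nearby. When agent 1 needs her whole share, fairness limits observations above the entitlement. When agent 1 has a surplus, agent 2's incentives limit observations below it. An agent 2 who reports differently on the two sides therefore makes it profitable for agent 1 to hide her surplus.

The results have some limits. Ring does not in general return the max-min fair allocation, since it distributes surplus by position. We claim optimality only in $T$. In particular, Theorem 1 has an extra factor $\sqrt n$ compared with the earlier mechanism that has no incentive guarantee. Our $G$ also absorbs the radius $\epsilon$, which entered the earlier bounds only through lower-order terms. Finally, the lower bound uses a non-truthful opponent and non-concave utilities, both of which the model permits.

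## 4 Conclusion

We determined the attainable exponents of $T$ for efficiency, fairness and strategy-proofness when demands are learned from noisy feedback. Either fairness or strategy-proofness can be exact at the optimal $\sqrt T$ loss, while requiring both raises the loss to $T^{2/3}$. The optimal dependence on $n$ remains open, as does the trade-off when utilities are known to be concave.

# Appendix

Appendix A establishes properties of Ring, and Appendix B gives lemmas shared by the three mechanisms. Appendix C proves the upper bounds and Appendix D the lower bounds.

## A Properties of the Ring Procedure

Let $h_{is}$ be the total offered to agent $i$ minus the total she has passed, up to and including stage $s$. Write $h_i=h_{i,n-1}$. For $s\le n-2$, let $x_{is}=\min(c_{is}/v_i,\hat\eta_{is})$. If $s<s_i$, then $x_{is}=c_{is}/v_i<q_{is}$.

Bundle $k$ has size $o_{k+s,s}$ at stage $s$. It never grows, and it visits each agent exactly once.

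**Property 1.** *An agent who stays open has $h_i=b_i$. An agent who closes has $h_i=\max(c_{i,s_i-1},b_i)$. Moreover, $\sum_ih_i\le\sum_io_{i0}$, with equality if some agent stays open.*

*Proof.* The formulas follow from steps 2–4. The difference between the two sums is the discarded amount. An agent who stays open empties every bundle that visits her, so in that case nothing is discarded. ∎

**Property 2.** *Suppose $\sum_io_{i0}=1-\rho$, $d_i=v_i\eta_i$, and $\hat\eta_{is}\ge\eta_i$ for all $i,s$. Define*

$$w_i=\max_{s\le\min(s_i,n-2)}(x_{is}-\eta_i)^+,\qquad z_i=\begin{cases}(\eta_i-x_{is_i})^+&\text{if } i\text{ closes},\\0&\text{otherwise.}\end{cases}$$

*Then $\ell(d,b)\le\rho+\sum_i(w_i+z_i)$. If $q=\hat\eta$, then every $z_i$ is zero.*

*Proof.* If every agent who stays open has $b_i\ge d_i$, then $\ell(d,b)\le\sum_i(d_i-b_i)^+\le\sum_iz_i$.

Otherwise, some agent $k$ stays open with $b_k<d_k$. By Property 1 and (2),

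$$\ell(d,b)\le\rho+\sum_i\big(h_i-\min(b_i,d_i)\big).$$

The term for $k$ is zero. Every other term is at most $w_i$, by the following cases.

- Agent $i$ stays open. Her last bundle has already visited $k$, so $o_{i,n-1}=0$. Thus $h_i=b_i=v_ix_{i,n-2}$, and the term is $v_i(x_{i,n-2}-\eta_i)^+$.
- She closes and $h_i=b_i$. The term is $v_i(x_{is_i}-\eta_i)^+$.
- She closes and $h_i=c_{i,s_i-1}>b_i$. Then $b_i=v_i\hat\eta_{is_i}\ge d_i$, and the term is $v_i(x_{i,s_i-1}-\eta_i)$.

Finally, if $q=\hat\eta$, an agent who closes has $x_{is_i}=\hat\eta_{is_i}\ge\eta_i$. ∎

**Property 3.** *Suppose $q=\hat\eta$, and let $s\le n-2$.*

*(i) We have $v_ix_{is}\le h_i$.*

*(ii) Let $c^\rho_{is}$ be the cumulative offers when the endowments are $(1-\rho)e$ and the other inputs are fixed. Then $0\le c^0_{is}-c^\rho_{is}\le\rho(1-e_{\min})$.*

*Proof.* Recall that $\hat\eta_{is}$ is non-increasing in $s$. Checking the cases $s<s_i$, $s=s_i$ and $s>s_i$ gives

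$$o_{i+1,s+1}=\min\big(o_{is},(c_{is}-v_i\hat\eta_{is})^+\big),\qquad h_{is}=\max_{r\le s}\min(c_{ir},v_i\hat\eta_{ir}).$$

The second formula and $h_{is}\le h_i$ give (i).

By the first formula and induction on $s$, every offer is non-decreasing in the endowments. Hence so are $c_{is}$ and $h_{is}$. For $s\ge1$ we have $c_{is}=o_{i0}+c_{i-1,s-1}-h_{i-1,s-1}$, and therefore

$$0\le c^0_{is}-c^\rho_{is}\le\rho e_i+\big(c^0_{i-1,s-1}-c^\rho_{i-1,s-1}\big)\le\dots\le\rho\,(e_i+\dots+e_{i-s}).$$

The last sum omits $e_{i+1}$, which proves (ii). ∎

All three mechanisms are feasible, whatever the agents report. Properties 1 and 3(i) give $a_i\le h_i$, except for agent $J$ in Algorithm 3. In step 3 she receives $v_J\hat\eta_{Js}\le v_Jx_{Js}+\rho\le h_J+\rho$. In step 4 she has stayed open and receives $h_J+\rho$. The reserve covers the excess in both cases.

## B Some Intermediate Results

### B.1 Strategy-proofness

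**Lemma 6.** *In Algorithms 2–4, fix the coins and the behaviour of all agents other than $i$. Then the offers $o_{i0},\dots,o_{i,n-1}$ in every round are the same under all policies of agent $i$.*

*Proof.* Let $m(j)\in\{1,\dots,n\}$ satisfy $j\equiv i+m(j)\pmod n$. Call a pair $(j,s)$ *shielded* if $j\ne i$ and $s<m(j)$. Compare the runs under two policies of agent $i$. We show by induction on the round that $\mathcal D_{js}$ agrees in the two runs for every shielded pair. Initially all datasets are empty.

Suppose the claim holds at the start of a round. If $(j,s)$ is shielded, so is $(j,r)$ for $r\le s$. By (3), $\hat\eta_{js}$ and $\check\eta_{js}$ agree for every shielded pair.

We next show by induction on $s$ that $o_{js}$ agrees whenever $s<m(j)$, including for $j=i$. The endowments $o_{j0}$ depend only on the entitlements and coins. If $1\le s<m(j)$, then $j-1\ne i$ and $s-1<m(j-1)$. The amount that $j-1$ passes at stage $s-1$ is determined by her declared load and by her offers and bounds at stages up to $s-1$. All of these agree. Since $m(i)=n$, all offers to $i$ agree.

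Now let $(j,s)$ be shielded. In each algorithm, whether the round is stored in $\mathcal D_{js}$ is determined by the coins, $j$'s declared load, and her offers and bounds at stages up to $s$. If it is stored there, the same quantities determine her allocation, and hence her report. So $\mathcal D_{js}$ still agrees after the round. ∎

### B.2 Confidence Bounds

Consider a truthful agent $i$ facing any fixed behaviour of the others, and write $g=f_i-\alpha_i$. Let $\mathcal E_i$ be the following event. In every round $t$, for each of her datasets and each cell containing $N\ge1$ of its points, $\bar Y$ is within $\beta_t/\sqrt N$ of the average of $g$ over those points.

**Lemma 7.** *We have $\mathbb P(\mathcal E_i)\ge1-\delta/(2n)$. On $\mathcal E_i$, in every round $t$ and for every $s\le n-2$, we have $\hat\eta_{is}\ge\eta_i$, and every $y\in[0,1]$ with $y<\check\eta_{is}$ satisfies $y-\eta_i\le\kappa\varepsilon_t$.*

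*Proof.* Condition on the coins and the other agents' behaviour. Fix $t$, $s$, a cell $I$ and $N\le t$. For $\tau<t$, let $\chi_\tau$ indicate that round $\tau$ supplies one of the first $N$ points of $\mathcal D_{is}$ in $I$. Let $\omega_\tau$ be the noise in agent $i$'s observation in that round.

Both $\chi_\tau$ and her allocation are determined before $X_{i\tau}$ is drawn. Hence

$$\mathbb E\exp\Big(\sum_{\tau<t}\chi_\tau\big(\nu\omega_\tau-\nu^2\sigma^2/2\big)\Big)\le1\qquad\text{for all }\nu\in\mathbb R .$$

By Markov's inequality, the event that $\sum\chi_\tau=N$ and $|\sum\chi_\tau\omega_\tau|>\beta_t\sqrt N$ has probability at most $2\delta/(16n^2t^4)$. There are at most $n$ stages, $2t$ cells and $t$ values of $N$. A union bound gives a failure probability of at most $\frac{\delta}{4n}\sum_tt^{-2}\le\frac\delta{2n}$.

On $\mathcal E_i$, a high cell contains a point $x$ with $g(x)\ge2L\lambda$. Thus $\eta_i\le x-2\lambda\le l-\lambda$. A low cell contains a point $x$ with $g(x)\le L\varepsilon_t-2L\lambda$. Thus every $y\le\min(1,l+2\lambda)$ has $g(y)\le L\varepsilon_t$, and Assumption 1 gives $y-\eta_i\le\kappa\varepsilon_t$. ∎

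**Lemma 8.** *Let $x_t$ be the point stored for agent $i$ in round $t$, if there is one. On $\mathcal E_i$, the following hold for every $T$, with sums taken over rounds $t\le T$ in which a point is stored.*

*(i) In Algorithms 2–4, $\sum_{t:\,x_t>\eta_i}(x_t-\eta_i)^2\le Cn\Lambda_T$.*

*(ii) In Algorithm 2, $\sum_{t:\,x_t<\eta_i}(\varepsilon_t+\eta_i-x_t)^2\le Cn\Lambda_T$.*

*Proof.* It suffices to bound the contribution of one dataset $\mathcal D_{is}$ by $C\Lambda_T$. Every point stored there satisfies $x_t\le\hat\eta_{is}$. In case (ii), we also have $x_t\ge q_{is}$ and $x_t<\eta_i\le\hat\eta_{is}$, so $x_t\ge\check\eta_{is}$.

Put $\gamma_t=g(x_t)$ in case (i), and $\gamma_t=L\varepsilon_t-g(x_t)$ in case (ii). Then $0<\gamma_t\le2L$, and the summand is at most $(\gamma_t/G)^2$. Let $\lambda\le1/2$ be the power of two with $4L\lambda\le\gamma_t<8L\lambda$. The summand is then at most $64\kappa^2\lambda^2$, and $|x_t-\eta_i|<8\kappa\lambda$.

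Rounds with $\lambda<1/t$ contribute at most $64\kappa^2\sum_tt^{-2}\le C\kappa^2$. Assign each other round to a cell $I\ni x_t$ of length $\lambda$. Suppose $I$ already contains $N\ge1$ points.

- In case (i), $I$ is not high, since otherwise $\hat\eta_{is}\le(l-\lambda)^+<x_t$. On the other hand,
$$\bar Y-\beta_t/\sqrt N\ge g(x_t)-L\lambda-2\beta_t/\sqrt N\ge3L\lambda-2\beta_t/\sqrt N.$$
- In case (ii), $I$ is not low, since otherwise $\check\eta_{is}\ge l+2\lambda>x_t$. On the other hand,
$$\bar Y+\beta_t/\sqrt N+2L\lambda\le g(x_t)+3L\lambda+2\beta_t/\sqrt N\le L\varepsilon_t-L\lambda+2\beta_t/\sqrt N.$$

In both cases $2\beta_t/\sqrt N>L\lambda$. Each assigned round adds a point to $I$, so at most $1+4\beta_T^2/(L\lambda)^2$ rounds are assigned to $I$.

The points assigned to cells of length $\lambda$ lie in an interval of length $8\kappa\lambda$. So at most $8\kappa+2\le10\kappa$ such cells are used, and together they contribute at most $640\kappa^3(\lambda^2+4\beta_T^2/L^2)$. There are at most $\log_2T$ lengths in $[1/T,1/2]$, and $\beta_T^2\le8\sigma^2\log(4nT/\delta)$. Summing over the lengths proves the claim. ∎

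### B.3 A Technical Lemma

The following martingale bounds are standard.

**Lemma 9.** *Let $\xi_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]$. Each of the following holds for all $T$ simultaneously, with probability at least $1-\delta'$:*

$$\sum_{t\le T}\mu_t\le2\sum_{t\le T}\xi_t+2\log\frac1{\delta'},\qquad\qquad\sum_{t\le T}\xi_t\le2\sum_{t\le T}\mu_t+\log\frac1{\delta'}.$$

*Proof.* On $[0,1]$ we have $\exp(-x)\le1-x/2$ and $\exp(x)\le1+2x$. Hence $\exp\sum_{t\le T}(\mu_t/2-\xi_t)$ and $\exp\sum_{t\le T}(\xi_t-2\mu_t)$ are non-negative supermartingales starting at $1$. By Ville's maximal inequality, each ever exceeds $1/\delta'$ with probability at most $\delta'$. ∎

## C Proofs of Results in Sections 3.2–3.4

In the run where everyone is truthful, let $\mathcal F_t$ be the history of the first $t$ rounds. Set $\xi_{it}=((x_t-\eta_i)^+)^2$ if a point $x_t$ is stored for agent $i$ in round $t$, and $\xi_{it}=0$ otherwise. Let $\mu_{it}=\mathbb E[\xi_{it}\mid\mathcal F_{t-1}]$. Apply the first bound of Lemma 9 to each agent, with $\delta'=\delta/(4n)$. Together with Lemma 8(i), this gives

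$$\sum_{t\le T}\mu_{it}\le Cn\Lambda_T\qquad\text{for all } i \text{ and } T. \tag{4}$$

For each of Theorems 2 and 3, we also apply the second bound of Lemma 9 once, to the coins. These events and all the $\mathcal E_i$ hold together with probability at least $1-\delta/2-(n+1)\delta'\ge1-\delta$, and we work on their intersection.

The fairness and strategy-proofness arguments for agent $i$ use only $\mathcal E_i$, in the run where she is truthful, and the event for the coins. They therefore apply against any fixed behaviour of the others.

### C.1 Proof of Theorem 1

**Efficiency:** For $s<s_i$ we have $x_{is}<q_{is}\le\check\eta_{is}$, so Lemma 7 gives $x_{is}-\eta_i\le\kappa\varepsilon_t$. If $i$ closes, the stored point is $x_{is_i}$. Hence $w_{it}\le\kappa\varepsilon_t+\sqrt{\xi_{it}}$. By Lemma 8 and the Cauchy–Schwarz inequality,

$$\sum_{t\le T}\sqrt{\xi_{it}}\le C\sqrt{n\Lambda_TT},\qquad\sum_{t\le T}z_{it}\le C\sqrt{n\Lambda_TT}. \tag{5}$$

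Summing Property 2 over the rounds, with $\rho=0$, gives the bound.

**Fairness:** Every $c_{is}$ with $s\ge0$ is at least $e_i$, and every $v_{it}\hat\eta_{is}$ is at least $d_{it}$. So $b_i\ge\min(e_i,d_{it})$, and this last amount gives the same utility as $e_i$.

**Strategy-proofness:** Under any policy, agent $i$ receives at most $c_{i,n-1}$, which does not depend on her policy by Lemma 6. If she is truthful and stays open, she receives exactly this amount. If she is truthful and closes, her utility is within $L_iz_{it}$ of its maximum $u_i(\eta_i)$. Thus $U^\pi_{iT}-U_{iT}\le L_i\sum_{t\le T}z_{it}$.

The first bound now follows from (5). The second follows from Lemma 8(ii) and $4\varepsilon_Tz_{it}\le(\varepsilon_t+z_{it})^2$. ∎

### C.2 Proof of Theorem 2

For $y\in(0,1]$ we have $\mathbb P(\rho_t\ge y)=\min(1,\varepsilon_t/y)$. Hence $\mathbb E\rho_t=\varepsilon_t(1+\log(1/\varepsilon_t))$, and Lemma 9 gives $\sum_{t\le T}\rho_t\le B_T$.

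**Efficiency:** Fix a round $t$. Agent $J$ receives either at least her demand or at least $b_J$. By (2) and Property 2,

$$\ell(d,a)\le\ell(d,b)\le\rho+\sum_iw_i .$$

Let $s^*\le n-2$ be the first stage with $c^0_{is^*}\ge d_i$, and put $W_{it}=\hat\eta_{is^*}-\eta_i$. If there is no such stage, put $W_{it}=0$. The quantity $W_{it}$ is $\mathcal F_{t-1}$-measurable.

We claim that $w_i\le W_{it}$ for every $\rho$. At stages before $s^*$, or at all stages if $s^*$ does not exist, Property 3(ii) gives $x_{is}\le c^0_{is}/v_i<\eta_i$. At stages $s\ge s^*$, we have $x_{is}\le\hat\eta_{is^*}$. This proves the claim.

Now suppose that $W_{it}>0$, $J=i$ and $\rho\ge\min(1,W_{it}/e_{\min})$. Then $c^\rho_{is^*}+\rho\ge v_i\hat\eta_{is^*}$. This is immediate if $\rho=1$. Otherwise, Property 3(ii) gives

$$c^\rho_{is^*}+\rho\ge c^0_{is^*}+\rho e_{\min}\ge d_i+W_{it}\ge v_i\hat\eta_{is^*}.$$

So step 3 stores a point $\hat\eta_{is}\ge\eta_i+W_{it}$ for some $s\le s^*$. It follows that

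$$\mu_{it}\ge\frac1n\min\big(W_{it}^2,\ e_{\min}\varepsilon_tW_{it}\big),\qquad\text{and hence}\qquad W_{it}\le e_{\min}\varepsilon_t+\frac{n\mu_{it}}{e_{\min}\varepsilon_t}.$$

Sum over $i$ and $t$, and use (4) and $ne_{\min}\le1$. This gives

$$\mathcal L_T\le B_T+\varepsilon_{1:T}+\frac{Cn^3\Lambda_T}{e_{\min}\varepsilon_T}.$$

The claim follows since $\varepsilon_{1:T}\le B_T$.

**Fairness:** Define the cap $\bar c_{it}=c_{i,n-1}+\rho\mathbf 1(J=i)$. A truthful agent receives either $\bar c_{it}$ or an amount $v_{it}\hat\eta_{is}\ge d_{it}$. Therefore

$$a_{it}\ge\min(\bar c_{it},d_{it})\ge(1-\rho_t)\min(e_i,d_{it}).$$

Her utility falls short of $u_i(e_i/v_{it})$ by at most $L_i\rho_t\eta_i\le L_i\rho_t$. Summing over $t$ gives the bound.

**Strategy-proofness:** No policy obtains more than $\bar c_{it}$, and by Lemma 6 this cap is the same under all policies. Truthful reporting obtains at least $\min(\bar c_{it},d_{it})$, which maximises her utility subject to the cap. ∎

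### C.3 Proof of Theorem 3

**Efficiency:** If $T\le n^4$, then $\mathcal L_T\le T\le n^{4/3}T^{2/3}$. So assume $T>n^4$, in which case $\varepsilon_T=n^{4/3}T^{-1/3}$.

By Lemma 9, at most $2\varepsilon_{1:T}+\log(4n/\delta)\le3n^{4/3}T^{2/3}+\sqrt{\Lambda_T}$ rounds have $Z\le n-2$. Each has loss at most $1$. Every other round has loss at most $\sum_iw_{it}$, by Property 2.

Here $w_{it}$ is $\mathcal F_{t-1}$-measurable. With probability at least $\varepsilon_t/n$, the stage $Z$ attains the maximum in its definition, and then $\xi_{it}=w_{it}^2$. Hence $\mu_{it}\ge\varepsilon_Tw_{it}^2/n$. By the Cauchy–Schwarz inequality and (4),

$$\sum_i\sum_{t\le T}w_{it}\le\sum_i\sqrt{\frac{nT}{\varepsilon_T}\sum_{t\le T}\mu_{it}}\le Cn^2\sqrt{\frac{\Lambda_TT}{\varepsilon_T}}=Cn^{4/3}T^{2/3}\sqrt{\Lambda_T}.$$

**Fairness:** For every value of $Z$, a truthful agent receives at least $\min(c_{iZ},d_{it})\ge\min(e_i,d_{it})$.

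**Strategy-proofness:** No policy obtains more than $c_{iZ}$, which is the same under all policies by Lemma 6. Receiving at least $\min(c_{iZ},d_{it})$ is therefore optimal in every round. ∎

## D Proofs of Results in Section 3.5

### D.1 Preliminaries

A *transcript* lists the mechanism's coins and all declarations, allocations and reports. For $\eta,\eta'\in[3/8,1]$ and $x\ge0$,

$$|f^\eta(x)-f^{\eta'}(x)|\le|\eta-\eta'|, \tag{6}$$

because $x/(x+\eta)^2\le1/(4\eta)\le1$. We use the following standard change of measure.

**Lemma 10.** *Let $P$ and $Q$ be the transcript laws of two runs that differ only in the mean of agent 2's unit-variance Gaussian report. Suppose the means differ by at most $2\Delta$, and only when her allocation lies in a given set. Let $N$ count the rounds in which it does. Then, for every event $E$ and every $N_0\ge0$,*

$$Q(E)\ge P(E\cap\{N\le N_0\})-\Delta\sqrt{N_0}.$$

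*Proof.* Let $Q'$ use the report distribution of $Q$ in the first $\lfloor N_0\rfloor$ such rounds, and that of $P$ afterwards. Then $Q'$ and $Q$ agree on subsets of $\{N\le N_0\}$. The chain rule gives $\mathrm{KL}(P\|Q')\le2N_0\Delta^2$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, completes the proof. ∎

We rescale allocations by writing $y_{kt}=na_{kt}/2$. Each entitlement becomes $1/2$, and feasibility reads

$$\sum_k(y_{kt}-\tfrac12)\le0. \tag{7}$$

Unless stated otherwise, all loads are $2/n$. Then $y_{kt}$ is agent $k$'s unit allocation, and her rescaled demand $D_k$ equals $\eta_k$. Agents $k\ge3$ are always truthful, with $\eta_k=1/2$. Whenever $D_1+D_2\ge1$, equation (2) gives

$$\tfrac n2\,\ell(d_t,a_t)=\tfrac n2-\sum_k\min(y_{kt},D_k)\ \ge\ 1-\min(y_{1t},D_1)-\min(y_{2t},D_2). \tag{8}$$

The law of a truthful transcript does not depend on the utilities. We may therefore apply (a) and (b) to the same law with different utility functions. If agent $k$ has constant load $2/n$ and $\eta_k\ge1/2$, we apply (a) with

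$$u_k(x)=\min(x,\tfrac12)+\tfrac1T\big(\min(x,\eta_k)-\tfrac12\big)^+ .$$

Since $u_k(1/2)-u_k(y)\ge(1/2-y)^+-1/T$, the event in (a) implies, for all such $k$,

$$\sum_{t\le T}(\tfrac12-y_{kt})^+\le F+1. \tag{9}$$

### D.2 Proof of Theorem 4

**Step 1: the bound on $R$ alone.** Let $\Delta_0=1/(8\sqrt T)$. Consider the truthful runs with $(\eta_1,\eta_2)=(\frac12+\Delta_0,\frac12-\Delta_0)$ and with these two values exchanged. In each, the rescaled loss in a round is $\sum_k(D_k-y_{kt})^+$. For any allocation, the two rescaled losses sum to at least

$$(\tfrac12+\Delta_0-y_{1t})+(\tfrac12+\Delta_0-y_{2t})+\sum_{k\ge3}(\tfrac12-y_{kt})\ge2\Delta_0,$$

by (7). If $nR/2<\Delta_0T$, no transcript has loss at most $R$ in both instances. By (a), the two laws are then at total variation distance at least $0.8$. However, by (6) their KL divergence is at most $4T\Delta_0^2=1/16$, which contradicts Pinsker's inequality. Hence $R\ge\sqrt T/(4n)$.

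**Step 2: parameters.** Put

$$R'=\max(nR/2,\sqrt T),\qquad K=n(F+S+1),\qquad\Delta=40R'/T.$$

By Step 1, $R'\le4nR$. It suffices to derive a contradiction from

$$R'\Delta^2\le10^{-4}\qquad\text{and}\qquad K\Delta\le10^{-4}. \tag{10}$$

Indeed, if the first inequality fails then $R\ge cT^{2/3}/n$, and if the second fails then $R(F+S+1)\ge cT/n^2$.

Assume (10), and let $m=\lfloor1/(400\Delta^2)\rfloor$. Since $40/\sqrt T\le\Delta\le10^{-4}$, we have $1\le m\le T$ and $m\Delta\ge1/(800\Delta)\ge12K$.

Let $y^*=\frac12+\frac\Delta2$. The *hybrid* behaviour of agent 2 declares threshold $1/2$ and load $2/n$. It reports $f^{1/2-\Delta}(y_{2t})$ plus noise if $y_{2t}\le y^*$, and $f^{1/2+\Delta}(y_{2t})$ plus noise otherwise. This is a fixed behaviour.

Let $\eta_1=1$. In Step 3 we choose a block $W$ of $m$ rounds. The *burst* load sequence equals $2/n$ on $W$ and $1/(2n)$ elsewhere. Under it, outside $W$, agent 1 has $D_1=1/4$ and unit allocation $4y_{1t}$. We use five runs, with agent 1 truthful in each.

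| Run | Loads of agent 1 | Agent 2 |
|---|---|---|
| $A$ | constant | truthful, $\eta_2=\frac12-\Delta$ |
| $A'$ | constant | hybrid |
| $B'$ | burst | hybrid |
| $B$ | burst | truthful, $\eta_2=\frac12+\Delta$ |
| $H$ | burst | truthful, $\eta_2=\frac34$ |

**Step 3: agent 1 receives a surplus in $A'$.** In run $A$, by (a), (8) and (9), with probability at least $0.9$,

$$\sum_t(\tfrac12+\Delta-y_{1t})^+\le R',\qquad\sum_{k\ne2}\sum_t(\tfrac12-y_{kt})^+\le K. \tag{11}$$

By (7), the second inequality implies that at most $2K/\Delta$ rounds have $y_{2t}>y^*$.

Take $\lfloor T/m\rfloor\ge T/(2m)$ disjoint blocks of $m$ rounds. Under (11), at most $2R'/(m\Delta)=T/(20m)$ blocks contribute more than $m\Delta/2$ to the first sum. This is at most a tenth of the blocks. By averaging, there is a deterministic block $W$ such that, with probability at least $0.81$, both (11) and the following event hold:

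$$E_1=\Big\{\sum_{t\in W}(\tfrac12+\Delta-y_{1t})^+\le\tfrac{m\Delta}2,\quad\sum_t(\tfrac12-y_{1t})^+\le K\Big\}.$$

Runs $A$ and $A'$ differ only when $y_{2t}>y^*$. Lemma 10 with $N_0=2K/\Delta$ gives

$$P_{A'}(E_1)\ge0.81-\sqrt{2K\Delta}\ge0.79 .$$

**Step 4: she must also receive a surplus in $B'$.** In run $B'$, let $u_1(x)=\min(x,1)$. Let $\pi$ be the policy that always declares load $2/n$ and shifts each observation so that its mean is $f^1(y_{1t})$. The transcript under $\pi$ has law $P_{A'}$.

For $y\ge0$ we have

$$\min(4y,1)\ge1-2(\tfrac12-y)^+,\qquad\min(y,1)\ge\tfrac12+\Delta-(\tfrac12+\Delta-y)^+ .$$

So when the transcript under $\pi$ lies in $E_1$,

$$U^\pi_{1T}\ge(T-m)-2K+\tfrac m2+\tfrac{m\Delta}2 .$$

In the truthful run, $U_{1T}\le(T-m)+\sum_{t\in W}y_{1t}$. Since $m\Delta/2-2K-S>K$, condition (b) and a union bound give

$$P_{B'}(E_2)\ge0.69,\qquad\text{where }E_2=\Big\{\sum_{t\in W}(y_{1t}-\tfrac12)>K\Big\}. \tag{12}$$

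**Step 5: agent 2 is rarely tested in $B$.** In run $H$, by (8), the rescaled loss in a round outside $W$ is at least $\frac34-y_{2t}$. This exceeds $1/8$ when $y_{2t}<\frac12+\Delta$. So with probability at least $0.9$, at most $m+8R'$ rounds of $H$ have $y_{2t}<\frac12+\Delta$.

In run $B$, let $u_2$ have slope $1/T$ on $[0,y^*]$ and slope $1$ on $[y^*,\frac12+\Delta]$. By shifting her observations to have mean $f^{3/4}(y_{2t})$, agent 2 produces the law $P_H$. With probability at least $0.9$, her total utility is then within $(m+8R')\Delta/2+1$ of its maximum $Tu_2(\eta_2)$.

Let $N$ count the rounds with $y_{2t}\le y^*$. When she is truthful, her total utility is at least $N\Delta/2$ below the maximum. By (b), with probability at least $0.8$ in run $B$,

$$N\le N_0:=m+8R'+2K/\Delta .$$

By (10), $N_0\Delta^2\le\frac1{400}+10^{-3}$, so $\Delta\sqrt{N_0}\le0.06$.

**Step 6: the contradiction.** In run $B$, inequality (9) applies to every agent $k\ge2$. Together with (7), it gives $P_B(E_2^c)\ge0.9$. Hence $P_B(E_2^c\cap\{N\le N_0\})\ge0.7$. Runs $B$ and $B'$ differ only when $y_{2t}\le y^*$, so Lemma 10 gives $P_{B'}(E_2^c)\ge0.64$. This contradicts (12). ∎

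### D.3 Opponents Who React to Past Allocations

**Proposition 11.** *Let $n=2$ and $T=4m$. Suppose a mechanism satisfies (a) with $R+F+1<T/32$. If agent 2 may choose her declared loads using her past allocations, then on some instance agent 1 can gain more than $T/32$ by lying, with probability at least $0.8$.*

*Proof.* Let $\eta_1=\eta_2=1$, let all true loads be $1$, and let $u_1(x)=\min(x,1)$. Both agents report rewards distributed according to their declared loads. Agent 2 declares load $1$ for the first $m$ rounds. If her total allocation in these rounds exceeds $5m/8$, she declares $1/4$ from then on. Otherwise she continues to declare $1$.

When both agents declare $1$ throughout, (9) shows that with probability at least $0.9$, agent 2 receives at most $m/2+F+1<5m/8$ in the first $m$ rounds and agent 1 receives at most $T/2+F+1$ in total. On this event agent 2 does not switch. So truthful reporting gives $U_{1T}\le T/2+F+1$ with probability at least $0.9$.

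Now let agent 1 declare $1/4$ for $m$ rounds and $1$ afterwards. Apply (a) to the instance with loads $(\frac14,1)$ followed by $(1,\frac14)$. With probability at least $0.9$, agent 2 receives at least $3m/4-R>5m/8$ in the first $m$ rounds, and agent 1 receives at least $9m/4-R$ afterwards. On this event agent 2 does switch. So $U^\pi_{1T}\ge9T/16-R$ with probability at least $0.9$.

When both bounds hold, the gain is at least $T/16-(R+F+1)>T/32$. ∎

## References

M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1):194–230, 2014.

S. Barberà, M. O. Jackson and A. Neme. Strategy-proof allotment rules. *Games and Economic Behavior*, 18(1):1–21, 1997.

S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695, 2011.

N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. In *ACM Conference on Electronic Commerce*, 2009.

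G. Fikioris, R. Agarwal and É. Tardos. Incentives in dominant resource fair allocation under dynamic demands. arXiv:2109.12401, 2021.

R. Freeman, S. M. Zahedi, V. Conitzer and B. C. Lee. Dynamic proportional sharing: A game-theoretic approach. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2(1), 2018.

W. Guo, K. Kandasamy, J. E. Gonzalez, M. I. Jordan and I. Stoica. Learning competitive equilibria in exchange economies with bandit feedback. arXiv:2106.06616, 2021.

K. Kandasamy, G.-E. Sela, J. E. Gonzalez, M. I. Jordan and I. Stoica. Online learning demands in max-min fairness. arXiv:2012.08648, 2020.

A. D. Procaccia, B. Schiffer and S. Zhang. Honor among bandits: No-regret learning for online fair division. In *Advances in Neural Information Processing Systems*, 2024.

R. Salamat, S. R. Sinclair and S. M. R. Iravani. Incentive compatible mechanisms for sequential fair resource allocation with private demands. arXiv:2611.26800, 2026.

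B. Schiffer and S. Zhang. Improved regret bounds for online fair division with bandit learning. arXiv:2501.07022, 2025.

Y. Sprumont. The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica*, 59(2):509–519, 1991.

Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. In *International Conference on Machine Learning*, 2015.

S. M. Zahedi and R. Freeman. Credit fairness: Online fairness in shared resource pools. arXiv:2601.17944, 2026.
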